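# Certificates and Hardness for Robust Geometric Programming under Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric programs are a standard tool of engineering design, and their data are rarely known exactly. Hsiung, Kim and Boyd (2008) asked whether robust geometric programs have a tractable reformulation. The answer is known to be negative for polyhedral uncertainty, and this paper settles the ellipsoidal case. First, by placing a closed-form adversarial loss inside a Gibbs posterior over products of monomials, we obtain explicit safe convex approximations of a robust constraint with $k$ terms. Second, a PAC-Bayesian argument shows that $k^{O(r^2)}$ terms suffice to come within a factor $k^{1/r}$, whatever the dimension and size of the ellipsoid. Third, we prove that the exact problem is NP-hard and that, under the Exponential Time Hypothesis (ETH), every constant factor needs quasi-polynomial time. Finally, we locate the polynomial-time threshold: every factor $k^{\gamma}$ with fixed $\gamma>0$ is attainable, and under Gap-ETH no factor $k^{o(1)}$ is.

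## 1 Introduction

A geometric program (GP) optimizes over constraints on posynomials, which in logarithmic variables are sums of exponentials of affine functions. GPs are convex and are used to design circuits, communication systems and aircraft (Boyd et al., 2007; Saab et al., 2018). A design tuned to nominal data can fail under small errors. Robust optimization therefore requires each constraint to hold over a whole uncertainty set, usually a polyhedron or an ellipsoid. For linear and convex quadratic constraints, ellipsoids lead to exact and tractable reformulations (Ben-Tal and Nemirovski, 1998).

Much less is known for GPs. Hsiung et al. (2008) studied robust GPs with both kinds of uncertainty and left open whether a tractable reformulation exists. Chassein and Goerigk (2014, 2019) proved coNP-hardness for the posynomial form and for polyhedra. This does not indicate the answer for ellipsoids, since even a convex quadratic is hard to maximize over a box but easy to maximize over a ball. On the algorithmic side, the standard polynomial-size approximations can overestimate a posynomial with $k$ terms by a factor of order $k$. To our knowledge, neither a hardness result nor a guarantee of the form $k^{1-\Omega(1)}$ was known for the ellipsoidal model, which leaves the question:

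*Are robust geometric programs with ellipsoidal uncertainty tractable, and if not, how well can they be approximated?*

We answer it with an idea that Sabanayagam et al. (2025) developed for adversarially robust Bayesian regression. When a loss depends on the perturbation through one linear form, its worst case over a ball has a closed form. They insert this worst case into a Gibbs posterior and obtain certificates from the posterior's normalizing constant. A posynomial depends on $k$ linear forms, so the closed form does not apply to it. However, every term of its $m$-th power depends on just one. We build the posterior over these terms and show that its normalizing constant converges to the true worst case at a dimension-free rate.

Our **contributions**, collected in Table 1, are the following.

(i) In Section 3 we construct a sequence of explicit convex constraints, each of which implies the robust constraint.

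(ii) In Section 4.2 we bound their error. This gives the factor $k^\gamma$ in polynomial size and the factor $1+\varepsilon$ in quasi-polynomial size. Section 5 shows that the error bound is sharp.

(iii) In Section 4.3 we prove that no tractable exact reformulation exists unless P = NP. We also prove that neither approximation result can be improved qualitatively, assuming Gap-ETH for the first and ETH for the second.

| Factor | Size of safe convex constraint (Corollary 4.3) | Randomized time to evaluate a design (Theorem 4.4) | Lower bound (Theorems 4.5, 4.6) |
|---|---|---|---|
| $k^{\gamma}$ | $k^{O(1/\gamma^2)}$ | $k^{O(1/\gamma)}$ | no factor $k^{o(1)}$ in polynomial time (Gap-ETH) |
| constant $>1$ | $k^{O(\log^2k)}$ | $k^{O(\log k)}$ | no time $k^{O(\log^{c}k)}$ with $c<1/3$ (ETH) |
| $1+k^{-\gamma}$ | – | – | NP-hard |

*Table 1: Results for a posynomial with $k$ terms under ellipsoidal uncertainty. Here $\gamma\in(0,1]$ is fixed, and running times omit factors polynomial in the input size.*

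Section 6 discusses related work and Section 7 concludes. Longer proofs are in the supplementary material.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $B$ for the closed unit ball of $\mathbb R^d$. Logarithms are natural unless a base is shown, and $k\ge2$ throughout.

### 2.1 Robust geometric programming

For $b\in\mathbb R^k$ and a matrix $W\in\mathbb R^{k\times d}$ with rows $w_i^\top$, define

$$z_i(u)=b_i+w_i^\top u,\qquad Z(u)=\sum_{i=1}^k e^{z_i(u)},\qquad F(b,W)=\max_{u\in B}\log Z(u),$$

and let $R=\max_i\|w_i\|$.

In the model of Hsiung et al. (2008), the exponents and log-coefficients of each posynomial are affine in a parameter that ranges over an ellipsoid. An ellipsoid is an affine image of $B$. A robust GP therefore minimizes a linear function of a design $y$ subject to linear equations and constraints of the form

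$$F\big(b(y),W(y)\big)\le0,\tag{1}$$

where $b(\cdot)$ and $W(\cdot)$ are affine. If only the coefficients are uncertain, then $W$ does not depend on $y$.

An **$\varepsilon$-certificate** for $(b,W)$ is a number in $[F,F+\varepsilon]$. It bounds the worst-case posynomial from above, within a factor $e^\varepsilon$. In particular, the factor $k^{1/r}$ corresponds to $\varepsilon=(\log k)/r$.

The robust GP that minimizes $t\in\mathbb R$ subject to $F(b-t\mathbf 1,W)\le0$ has optimal value $F(b,W)$. Lower bounds for certificates thus apply to robust GPs with one variable, one constraint and exactly known exponents.

### 2.2 Gibbs posteriors

A function $\Phi$ on a finite set defines the Gibbs posterior $\rho(I)\propto e^{\Phi(I)}$. For every distribution $\pi$ of full support, the definition of the Kullback–Leibler divergence gives

$$\log\sum_I e^{\Phi(I)}=\mathbb E_{I\sim\rho}\big[\Phi(I)-\log\pi(I)\big]-\mathrm{KL}(\rho\,\|\,\pi).\tag{2}$$

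This identity links PAC-Bayesian bounds to normalizing constants (Germain et al., 2016). We are free to choose the prior $\pi$.

### 2.3 Complexity assumptions

In $\theta$-Gap-3SAT we are given a 3-CNF formula with $n$ clauses. We must decide whether it is satisfiable or every assignment violates at least $\theta n$ clauses.

- **ETH** states that 3SAT has no subexponential-time algorithm. By sparsification (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007), it implies that for some $\theta>0$, $\theta$-Gap-3SAT cannot be solved in time $2^{O(n^{c})}$ for any $c<1$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017) states that for some $\theta,c_0>0$, $\theta$-Gap-3SAT cannot be solved in time $O(2^{c_0n})$.

Our reductions are deterministic. Under the randomized versions of these hypotheses, they also exclude randomized algorithms.

## 3 A Robust Posterior over Products of Monomials

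Fix a level $m\ge1$. The terms of $Z(u)^m$ are indexed by tuples $I=(i_1,\dots,i_m)\in[k]^m$. We let the adversary attack each term separately.

**Lemma 3.1 (Worst case of a product in closed form).** *For every $I\in[k]^m$,*

$$\Phi(I):=\max_{u\in B}\sum_{t=1}^m z_{i_t}(u)=\sum_{t=1}^m b_{i_t}+\Big\|\sum_{t=1}^m w_{i_t}\Big\|.$$

This is the Cauchy–Schwarz inequality with its equality case. The **robust posterior** is $\rho_m(I)\propto e^{\Phi(I)}$. Grouping tuples by the number $\alpha_i$ of occurrences of each index, its log normalizing constant divided by $m$ is

$$F_m(b,W):=\frac1m\log\sum_{I\in[k]^m}e^{\Phi(I)}=\frac1m\log\sum_{\substack{\alpha\in\mathbb Z_{\ge0}^k\\ \sum_i\alpha_i=m}}\binom m\alpha\exp\big(\alpha^\top b+\|W^\top\alpha\|\big).$$

**Corollary 3.2 (Safe convex constraint).** *We have $F\le F_m$. The constraint $F_m(b(y),W(y))\le0$ therefore implies (1). It holds if and only if there are numbers $t_\alpha$ with*

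$$\|W(y)^\top\alpha\|\le t_\alpha\ \text{ for all }\alpha,\qquad\sum_\alpha\binom m\alpha e^{\alpha^\top b(y)+t_\alpha}\le1.\tag{3}$$

Indeed, expanding the power gives $Z(u)^m\le\sum_Ie^{\Phi(I)}$ for all $u\in B$, and (3) restates the definition of $F_m$.

The system (3) is convex, has at most $k^m$ terms, and uses only second-order and exponential cones. When only the coefficients are uncertain, the $t_\alpha$ can be fixed in advance and (3) is an ordinary GP constraint.

## 4 Certificates and Their Limits

### 4.1 A prior that tracks the adversary

By (2), an upper bound on $F_m$ follows from a prior that gives each tuple nearly as much mass as its own worst-case perturbation does. Set

$$\kappa_m=\min\{R,\ 9\log(km)\}.$$

**Lemma 4.1 (Tracking prior).** *There is a distribution $\pi$ on $[k]^m$, defined without knowledge of $F$, such that*

$$\Phi(I)-\log\pi(I)\le mF+\kappa_m\sqrt m\qquad\text{for all }I\in[k]^m.$$

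The prior draws the indices one at a time and updates a guess of the perturbation by online gradient ascent. This alone gives the bound $R\sqrt m$. In a robust GP, however, $W$ depends on the design and $R$ can be arbitrarily large.

To remove $R$, we observe that a term with a long vector $w_i$ matters only when $u$ points almost along $w_i$. By the law of cosines, the longest vector that matters confines $u$ to a small cap of the ball. On this cap, each $z_i$ that matters varies by only $O(\log(km))$. The proof is in Appendix A.

### 4.2 Certificates from the robust posterior

**Theorem 4.2 (Dimension-free error).** *For all $k,d,m,b$ and $W$,*

$$F\le F_m\le F+\frac{\min\{R,\ 9\log(km)\}}{\sqrt m}.$$

The second term of the minimum depends neither on the dimension nor on the data. It therefore holds uniformly over all designs $y$, which is what optimization requires.

**Corollary 4.3 (Approximate reformulation).** *Consider a robust GP whose constraints have at most $k$ terms. Let $1\le r\le k$ and $m=\lceil2^{15}r^2\rceil$, and replace each constraint (1) by (3).*

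*The result is a convex program with $k^{O(r^2)}$ terms per constraint. Every design feasible for it is robustly feasible. Conversely, it admits every robustly feasible design whose worst-case posynomials are all at most $k^{-1/r}$.*

If only the objective posynomial is uncertain, minimizing $F_m$ gives a design within a factor $k^{1/r}$ of the robust optimum. Constant $r$ gives polynomial size, and $r=(\log k)/\varepsilon$ gives a quasi-polynomial approximation scheme.

A given design can be evaluated faster by sampling from the prior. In the next theorem we count real arithmetic operations, including exponentials, logarithms and roots.

**Theorem 4.4 (Sampled certificates).** *With success probability at least $2/3$, one can compute*

*(a) a $(\log k)/r$-certificate in time $k^{O(r)}\,\mathrm{poly}(d)$, for $1\le r\le k$;*

*(b) an $\varepsilon$-certificate in time $2^{O(R^2/\varepsilon)}\,\mathrm{poly}(k,d,1/\varepsilon)$, for $0<\varepsilon\le1$.*

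Part (b) is a polynomial-time approximation scheme whenever the uncertainty changes each monomial by at most a constant factor. The three results above are proved in Appendix B.

### 4.3 Hardness of certification

We first answer the question of exact tractability.

**Theorem 4.5 (No tractable reformulation).** *For every fixed $\gamma>0$, computing a $k^{-\gamma}$-certificate is NP-hard, even when $b=0$ and $R\le1$. Deciding whether a given design satisfies (1) is coNP-hard.*

Inverse-polynomial accuracy is necessary for this conclusion. By Corollary 4.3, accuracy $k^{-o(1)}$ is reached in time $2^{k^{o(1)}}$ times a polynomial in the input size, so it is not NP-hard unless ETH fails. Much coarser accuracies are nevertheless out of reach in polynomial time.

Call an integer-valued function $r(k)\ge 1$ *regular* if it is nondecreasing, unbounded and computable in time $\mathrm{poly}(k)$, and if $r(4k)\le2r(k)$ and $r(k)\le k^{1/20}$ for all large $k$.

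**Theorem 4.6 (Limits of approximation).** *In (a) and (c), the running time may include a further factor polynomial in the input size.*

*(a) Assume ETH, and fix $a>0$, a rational $\gamma\in(0,1]$ and $0\le\gamma'<\gamma/3$. No algorithm computes $a(\log k)^{1-\gamma}$-certificates in time $k^{O((\log k)^{\gamma'})}$.*

*(b) Assume Gap-ETH. No polynomial-time algorithm computes $o(\log k)$-certificates.*

*(c) Assume Gap-ETH. There is $c>0$ such that, for every regular $r$, no algorithm computes $(\log k)/r(k)$-certificates in time $k^{c\,r(k)^{1/3}}$.*

Part (a) with $\gamma=1$ excludes every constant factor in polynomial time. Part (b) matches Corollary 4.3 and fixes the polynomial-time threshold. Part (c) and Theorem 4.4 show that, under randomized Gap-ETH, the factor $k^{1/r}$ costs time $k^{r^{\Theta(1)}}$ for regular $r$.

The reduction, given in Appendix C, makes $Z$ approximately proportional to the moment generating function of a random sign vector projected onto a subspace. The worst-case perturbation then detects whether the subspace contains a sign vector.

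## 5 Examples

We give three analytic examples, with calculations in Appendix D.

**Decoupled approximations lose a factor of order $k$.** Let $w_i=ae_i$ and $b_i=-a$, where $e_i$ are the coordinate vectors. As $a\to\infty$, the true worst case $e^F$ tends to $1$, while each single term can be made equal to $1$. Any method that maximizes groups of at most two terms separately therefore returns at least $k/2$. This includes the two-term method of Hsiung et al. (2008) and the simple and best-pairs methods of Saab et al. (2018).

**The error bound is sharp.** The next result matches Theorem 4.2 up to a constant for large $k$.

**Proposition 5.1.** *For even $k$ and $m\le\sqrt{k/2}$, there is an instance with*

$$F_m-F\ge\frac{\log k}{2\sqrt m}-\frac2m.$$

**Boxes are much harder than ellipsoids.** For a box, essentially nothing beats the term-by-term factor $k$.

**Proposition 5.2.** *If $B$ is replaced by $[-1,1]^d$, then approximating $e^F$ within a factor $k^{1-\gamma}$ is NP-hard for every fixed $\gamma\in(0,1)$.*

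## 6 Discussion and Related Work

**Robust geometric programming.** Hsiung et al. (2008) approximate log-sum-exp by piecewise-linear functions. To keep the number of pieces manageable, they split long posynomials into two-term ones. Saab et al. (2018) propose several alternatives, and their simple conservative formulation is our level $m=1$. Roos et al. (2018) and Selvi et al. (2022) derive bounds for such problems through adjustable robust optimization. We know of no guarantee comparable to Theorem 4.2 for these methods. The closest hardness results are those of Chassein and Goerigk (2014, 2019), and Proposition 5.2 is an elementary quantitative statement in their direction.

**Adversarially robust posteriors.** Placing a closed-form worst case in a Gibbs posterior and certifying through its normalizing constant is the approach of Sabanayagam et al. (2025). Their closed form covers one-dimensional exponential families, and our results describe what happens for the categorical family.

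Take a linear softmax model with class vectors $\beta_i$, an example $(x,j)$ and attack radius $\delta$. Its adversarial negative log-likelihood is $F$ with $b_i=(\beta_i-\beta_j)^\top x$ and $w_i=\delta(\beta_i-\beta_j)$. Thus $F_m$ is a convex training loss that exceeds it by at most $9\log(km)/\sqrt m$. The exact loss is NP-hard to compute (Appendix C.2).

**Origins of the upper-bound tools.** Approximating a maximum through high powers is classical; see Barvinok (2002). The sum defining $F_m$ resembles the sum of maximized likelihoods of Shtarkov (1987), and bounding such sums by the regret of a sequential predictor is standard in universal coding. The gradient algorithm is that of Zinkevich (2003).

Sparsification and dimension reduction give quasi-polynomial schemes for related maximization problems (Barman, 2015; Lee et al., 2019). Those schemes search for a good maximizer of one fixed instance. A robust GP needs an upper bound that is convex in the design and valid for every design, which is what (3) provides.

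**Origins of the lower-bound tools.** Encoding satisfiability by sign vectors in a subspace appears in Aaronson et al. (2009). Detecting flat or sparse vectors through moments underlies the hardness results of Barak et al. (2012) and Briët et al. (2017). Small-bias sets are due to Naor and Naor (1993). Our reduction combines these ideas with a small scale $\eta$. For $N$ coordinates it uses about $e^{O(\eta N)}$ terms and has a gap of order $\eta^4N$. This trade-off produces the exponent $1/3$.

## 7 Conclusion

Robust geometric programming with ellipsoidal uncertainty has no tractable exact reformulation unless P = NP. Unlike the box case, it has polynomial-size safe convex approximations within every factor $k^\gamma$, and this threshold is optimal under Gap-ETH. Constant factors take quasi-polynomial time, which is necessary under ETH.

We do not determine the exact power of $r$ in the time $k^{r^{\Theta(1)}}$. Our bounds place it between $1/3$ and $1$. The constants are not optimized, and we have not tested low levels of (3) numerically.

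---

# Supplementary Material

## A Proof of Lemma 4.1

We first record two helper lemmas.

**Lemma A.1 (Online gradient ascent; Zinkevich, 2003).** *Let $K\subset\mathbb R^d$ be closed and convex, $u_1\in K$, $A$ symmetric and invertible, and $D,G>0$. Suppose that $\|A(u-u_1)\|\le D$ on $K$. There is a rule choosing $u_t\in K$ from $g_1,\dots,g_{t-1}$ such that, whenever $\|A^{-1}g_t\|\le G$ for all $t$,*

$$\sum_{t=1}^m g_t^\top(u-u_t)\le DG\sqrt m\qquad\text{for all }u\in K.$$

*Proof.* Let $h=D/(G\sqrt m)$, and let $Au_{t+1}$ be the Euclidean projection of $Au_t+hA^{-1}g_t$ onto $AK$. Projection does not increase the distance to $Au$, so

$$2h\,g_t^\top(u-u_t)\le\|A(u-u_t)\|^2-\|A(u-u_{t+1})\|^2+h^2G^2.$$

Summing over $t$ bounds the sum in the lemma by $D^2/(2h)+hG^2m/2=DG\sqrt m$. ∎

For $u\in B$, define the slack $\sigma_i(u)=\|w_i\|-w_i^\top u\ge0$. For $w_i\ne0$, write $\hat w_i=w_i/\|w_i\|$.

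**Lemma A.2 (Slack).** *For $u\in B$ we have $z_i(u)-F\le-\sigma_i(u)$. If $w_i\ne0$, then also $\|u-\hat w_i\|^2\le2\sigma_i(u)/\|w_i\|$.*

*Proof.* First, $z_i(u)+\sigma_i(u)=b_i+\|w_i\|=\max_Bz_i\le F$. Second, $\|u-\hat w_i\|^2=\|u\|^2+1-2\hat w_i^\top u\le2(1-\hat w_i^\top u)$. ∎

For $u\in B$, let $p_u(i)=e^{z_i(u)}/Z(u)$. This is a distribution on $[k]$ with $p_u(i)\ge e^{z_i(u)-F}$. Given a tuple $I$, let $u^*\in B$ attain the maximum in Lemma 3.1. We build one prior for each term of $\kappa_m$ and use the prior for the smaller term.

### A.1 The bound $R\sqrt m$

Apply Lemma A.1 with $K=B$, $A$ the identity, $u_1=0$, $D=1$, $G=R$ and $g_t=w_{i_t}$. If $R=0$, simply take all $u_t=0$. Since $u_t$ depends only on $i_1,\dots,i_{t-1}$, the product $\pi(I)=\prod_tp_{u_t}(i_t)$ is a distribution. It satisfies

$$\log\pi(I)\ge\sum_tz_{i_t}(u_t)-mF\ge\Phi(I)-R\sqrt m-mF.$$

### A.2 The bound $9\log(km)\sqrt m$

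Put $\lambda=\log(km)$ and $q_u(i)=\big(m\,p_u(i)+1/k\big)/(m+1)$. Then $q_u$ is a distribution on $[k]$, and

$$q_u(i)\ge\frac m{m+1}\max\big\{e^{z_i(u)-F},\ e^{-\lambda}\big\}.\tag{4}$$

**Construction.** Fix $j$ with $M=\|w_j\|>0$. Let $Q$ be the orthogonal projector onto $w_j^\perp$, and define

$$K_j=\{u\in B:\sigma_j(u)\le\lambda\},\qquad S_j=\{i:\|w_i\|\le M,\ \|Qw_i\|^2\le8\lambda M\},$$

$$A_j=\frac M\lambda\,\hat w_j\hat w_j^\top+\sqrt{\frac M{2\lambda}}\;Q.$$

The set $K_j$ is closed and convex and contains $\hat w_j$. For $u\in K_j$ we have $|\hat w_j^\top(u-\hat w_j)|=\sigma_j(u)/M\le\lambda/M$. Lemma A.2 gives $\|Q(u-\hat w_j)\|^2\le2\lambda/M$. Hence $\|A_j(u-\hat w_j)\|^2\le2$. For $i\in S_j$,

$$\|A_j^{-1}w_i\|^2=\frac{\lambda^2}{M^2}(\hat w_j^\top w_i)^2+\frac{2\lambda}M\|Qw_i\|^2\le17\lambda^2.$$

Run Lemma A.1 with $K_j$, $A_j$, $u_1=\hat w_j$, $D=\sqrt2$ and $G=\sqrt{17}\lambda$. Feed it $g_t=w_{i_t}$ if $i_t\in S_j$, and $g_t=0$ otherwise. This defines a distribution $\pi_j(I)=\prod_tq_{u_t}(i_t)$.

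Also let $\pi_0(I)=\prod_tq_0(i_t)$, where $q_0$ is $q_u$ at $u=0$. The prior $\pi$ is the uniform mixture of these at most $k+1$ distributions.

**Analysis.** Fix $I$ and its maximizer $u^*$. Call $i\in[k]$ *aligned* if $\sigma_i(u^*)\le\lambda$. By Lemma A.2,

$$e^{-\lambda}\ge e^{z_i(u^*)-F}\qquad\text{whenever $i$ is not aligned.}\tag{5}$$

*Case 1: no aligned index has $w_i\neq0$.* Then $z_i(0)=z_i(u^*)$ for every aligned $i$. By (4), (5) and $(m/(m+1))^m\ge1/e$, we get $\log\pi_0(I)\ge\Phi(I)-mF-1$.

*Case 2: some aligned index has $w_i\ne0$.* Let $j$ be an aligned index for which $M=\|w_j\|$ is largest. Then $u^*\in K_j$.

We claim that every aligned $i$ lies in $S_j$. This is clear if $w_i=0$. Otherwise, Lemma A.2 and $\|w_i\|\le M$ give

$$\|\hat w_i-\hat w_j\|\le\|\hat w_i-u^*\|+\|u^*-\hat w_j\|\le2\sqrt{2\lambda/\|w_i\|}.$$

Since $Q\hat w_j=0$, it follows that $\|Qw_i\|^2\le\|w_i\|^2\|\hat w_i-\hat w_j\|^2\le8\lambda M$, which proves the claim.

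Now use the first term of (4) when $i_t\in S_j$. When $i_t\notin S_j$, the index is not aligned, so use the second term together with (5). By Lemma A.1,

$$\log\pi_j(I)\ge\Phi(I)-mF-1-\sum_tg_t^\top(u^*-u_t)\ge\Phi(I)-mF-1-\sqrt{34}\,\lambda\sqrt m.$$

In both cases,

$$\Phi(I)-\log\pi(I)\le mF+\sqrt{34}\,\lambda\sqrt m+1+\log(k+1).$$

For $k\ge2$ we have $1+\log(k+1)\le3.1\log k\le3.1\lambda\sqrt m$. Since $\sqrt{34}+3.1<9$, the lemma follows. ∎

## B Proofs for Section 4.2

**Proof of Theorem 4.2.** The lower bound is Corollary 3.2. For the upper bound, apply (2) to $\rho_m$ and the prior of Lemma 4.1. The divergence is nonnegative, so $mF_m\le mF+\kappa_m\sqrt m$. ∎

**Proof of Corollary 4.3.** Since $m\le2^{15}k^2$, we have $\log(km)\le18\log k$. Also $\sqrt m\ge181r$. Hence

$$\frac{\kappa_m}{\sqrt m}\le\frac{162\log k}{181\,r}\le0.9\,\frac{\log k}r.\tag{6}$$

The same bound holds for constraints with fewer than $k$ terms, and single-term constraints have $F_m=F$. Thus $F\le-(\log k)/r$ implies $F_m\le0$, which in turn implies $F\le0$. ∎

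**Proof of Theorem 4.4.** The prior can be sampled and evaluated in $\mathrm{poly}(k,d,m)$ operations. The only nontrivial step is projection onto $A_jK_j$. This set is rotationally symmetric about $w_j$, so the step is a planar projection onto an ellipse cut by a half-plane, which reduces to a quartic equation.

For $I\sim\pi$, let $X=e^{\Phi(I)}/\pi(I)$. Then $\mathbb EX=e^{mF_m}\ge e^{mF}$. Lemma 4.1 gives $0\le X\le e^{\kappa_m\sqrt m}\,\mathbb EX$, and therefore $\operatorname{Var}X\le e^{\kappa_m\sqrt m}(\mathbb EX)^2$.

Let $\bar X$ be the mean of $\lceil12e^{\kappa_m\sqrt m}\rceil$ independent copies. By Chebyshev's inequality, $|\bar X-\mathbb EX|\le\frac12\mathbb EX$ with probability at least $2/3$. On this event,

$$F\le F_m\le\frac1m\log(2\bar X)\le F+\frac{\kappa_m}{\sqrt m}+\frac{\log3}m.$$

For (a), take $m=\lceil2^{15}r^2\rceil$. By (6) the error is at most $(\log k)/r$, and $\kappa_m\sqrt m=O(r\log k)$.

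For (b), take $m=\lceil4R^2/\varepsilon^2+3/\varepsilon\rceil$. The error is at most $\varepsilon$, and $\kappa_m\sqrt m\le R\sqrt m=O(1+R^2/\varepsilon)$. ∎

## C Proofs for Section 4.3

### C.1 The reduction

For $x\in\mathbb R^N$, let $\nu(x)$ be the number of coordinates with $\big||x_j|-1\big|\ge1/3$.

**Lemma C.1 (Sign vectors maximize the cumulant generating function).** *If $0<\eta\le1/2$ and $\|x\|^2\le N$, then*

$$\sum_{j=1}^N\log\cosh(\eta x_j)\le N\log\cosh\eta-\frac{\eta^4}{80}\,\nu(x).$$

*Proof.* For $t\ge0$, define

$$g(t)=\log\cosh\eta+\frac{\eta\tanh\eta}2(t^2-1)-\log\cosh(\eta t).$$

Then $g(1)=0$ and $g'(t)=\eta^2t\,\big(T(\eta)-T(\eta t)\big)$, where $T(s)=(\tanh s)/s$. For $s>0$,

$$-T'(s)=\frac{\sinh2s-2s}{2s^2\cosh^2s}\ge\frac{2s}{3\cosh^2s}>0.$$

So $g$ decreases on $[0,1]$ and increases on $[1,\infty)$. In particular $g\ge0$.

For $s\le2/3$ we have $\cosh^2s\le2$, and hence $-T'(s)\ge s/3$. For $0<t\le4/3$ this gives $|g'(t)|\ge\eta^4t\,|t^2-1|/6$. Integrating from $1$ yields $g(t)\ge\eta^4(t^2-1)^2/24$ on that range.

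Both $g(2/3)$ and $g(4/3)$ are therefore at least $25\eta^4/1944\ge\eta^4/80$. By monotonicity, $g(t)\ge\eta^4/80$ whenever $|t-1|\ge1/3$. Sum the definition of $g(|x_j|)$ over $j$ and use $\|x\|^2\le N$. ∎

Take a 3-CNF formula with $n\ge1$ clauses, repeating literals so that each clause has three. Let $N$ be the least perfect square with $N\ge6n$. Then $9\le N\le12n$.

**Lemma C.2 (From formulas to subspaces).** *In polynomial time one can compute the rational orthogonal projector $P$ onto a subspace $V\subseteq\mathbb R^N$ with the following properties.*

*(i) If the formula is satisfiable, then $V$ contains a point of $\{\pm1\}^N$.*

*(ii) If every assignment violates at least $s$ clauses, then $\nu(x)\ge s$ for all $x\in V$.*

*Proof.* Introduce a real variable $v_i$ for each Boolean variable, a further variable $v_0$, and two variables $a_h,a_h'$ for each clause $h$. Represent a literal by $v_i$ or $-v_i$ according to its sign. To a clause $h$ with literals $L_{h1},L_{h2},L_{h3}$, assign the block of six coordinates

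$$(L_{h1},\,L_{h2},\,L_{h3},\,-v_0,\,-a_h,\,-a'_h).$$

Let $V$ consist of all vectors obtained in this way in which every block sums to zero, with the last $N-6n$ coordinates unrestricted. Gaussian elimination yields $P$.

(i) Set $v_0=1$ and encode a satisfying assignment by $v_i=\pm1$, with $1$ meaning true. The literals of each clause sum to $-1$, $1$ or $3$. So some $a_h,a_h'\in\{\pm1\}$ make the block sum to zero. Set the unrestricted coordinates to $1$.

(ii) Take $x\in V$ together with variables that generate it. Replacing $x$ by $-x$ if necessary, assume $v_0\ge0$. Round every variable to its sign, rounding $0$ to $1$. The rounded variables generate blocks $\tilde x$ with entries $\pm1$, and $|x_j-\tilde x_j|=\big||x_j|-1\big|$.

The rounded assignment violates at least $s$ clauses. On the block of a violated clause, $\tilde x$ sums to at most $-3-1+2=-2$, while $x$ sums to $0$. So one of its six coordinates has $|x_j-\tilde x_j|\ge1/3$. Since the blocks are disjoint, $\nu(x)\ge s$. ∎

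We use the following construction of Alon et al. (1992). For all $N,\ell\ge1$, one can list in time $\mathrm{poly}(N,2^\ell)$ a multiset $\Xi\subset\{\pm1\}^N$ of size $4^\ell$ such that

$$\Big|\mathbb E_{\xi\in\Xi}\prod_{j\in J}\xi_j\Big|\le N2^{-\ell}\qquad\text{for every nonempty }J\subseteq[N].\tag{7}$$

For a rational $\eta\in(0,1/2]$, define the instance

$$k=4^\ell,\qquad d=N,\qquad b=0,\qquad w_\xi=\eta\sqrt N\,P\xi\quad(\xi\in\Xi).$$

It is rational, and it has $R\le\eta N$.

**Lemma C.3 (Gap).** *Suppose that*

$$2^\ell\ge640\,N\eta^{-4}e^{\eta N}.\tag{8}$$

*Let $s\ge1$, $\Delta=s\eta^4/320$ and $\tau=\log k+N\log\cosh\eta$. If the formula is satisfiable, then $F\ge\tau-\Delta$. If every assignment violates at least $s$ clauses, then $F\le\tau-3\Delta$.*

*Proof.* As $u$ ranges over $B$, the vector $x=\sqrt NPu$ ranges over $\{x\in V:\|x\|^2\le N\}$. Moreover,

$$\frac{Z(u)}k=\mathbb E_{\xi\in\Xi}\,e^{\eta\xi^\top x}=\mathbb E_{\xi\in\Xi}\prod_{j=1}^N\big(\cosh(\eta x_j)+\xi_j\sinh(\eta x_j)\big).$$

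Expand the product and apply (7) to each nonconstant term. Using $\cosh t+|\sinh t|=e^{|t|}$, $\sum_j|x_j|\le N$ and (8), we get

$$\Big|\frac{Z(u)}k-\prod_j\cosh(\eta x_j)\Big|\le N2^{-\ell}e^{\eta N}\le\frac{\eta^4}{640}.$$

The product is at least $1$, and $|\log(1+t)|\le2|t|$ for $|t|\le1/2$. Hence

$$\Big|\log Z(u)-\log k-\sum_j\log\cosh(\eta x_j)\Big|\le\frac{\eta^4}{320}\le\Delta.$$

In the satisfiable case, evaluate this at the sign vector of Lemma C.2(i). In the other case, Lemmas C.1 and C.2(ii) bound the sum by $N\log\cosh\eta-4\Delta$ for every $u\in B$. ∎

A $\Delta$-certificate is thus at least $\tau-\Delta$ in the first case and at most $\tau-2\Delta$ in the second. Compute a rational $t_0$ within $\Delta/8$ of $\tau-3\Delta/2$. Comparing the certificate with $t_0$ distinguishes the two cases, and it still does so if $F$ is changed by at most $\Delta/4$.

### C.2 Proof of Theorem 4.5

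Decreasing $\gamma$ only strengthens the claim, so assume it is rational. Take $s=1$ and $\eta=1/N$. Let $\ell$ be the least integer with $2^\ell\ge2000N^5$ and $4^{\gamma\ell}\ge320N^4$.

Then (8) holds, $k$ is polynomial in $N$, $R\le1$ and $k^{-\gamma}\le\Delta$. A $k^{-\gamma}$-certificate therefore decides 3SAT. Furthermore, the design $t=t_0$ satisfies the robust constraint $F(-t\mathbf 1,W)\le0$ exactly when the formula is unsatisfiable. This proves coNP-hardness. ∎

For the softmax claim of Section 6, take class vectors $w_\xi$, one extra true class with vector $0$, input $0$ and radius $1$. The adversarial loss is $\log(1+e^F)$. Since $e^F\ge Z(0)=k$, this exceeds $F$ by at most $1/k$, and $1/k\le\Delta/4$ by (8). So the same comparison decides 3SAT.

### C.3 Proof of Theorem 4.6

Start from $\theta$-Gap-3SAT, so that we may take $s=\lceil\theta n\rceil\ge\theta N/12$. Choose an integer $\ell$ with

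$$16\log_2N\le\ell\le2N,\tag{9}$$

and put $\eta=\ell/(4N)\in[1/N,1/2]$. Then (8) holds, because $640N\eta^{-4}\le N^8\le2^{\ell/2}$ and $e^{\eta N}=e^{\ell/4}\le2^{\ell/2}$. The instance is built in time $2^{O(\ell)}$, and

$$\Delta\ge\frac{\theta\,\ell^4}{10^6N^3},\qquad\log k\le2\ell.$$

Fix an integer $C\ge(2\cdot10^6/\theta)^{1/3}$. Then $(\log k)/r\le\Delta$ whenever

$$\ell\,r^{1/3}\ge CN.\tag{10}$$

Under (9) and (10), a $(\log k)/r$-certificate therefore decides the gap problem. In each part below we may assume that $N$ is large.

**(a)** Here $r=(\log k)^\gamma/a\ge\ell^\gamma/a$. Take $\ell=\lceil C'N^{3/(3+\gamma)}\rceil$ with a large constant $C'$. Then (9) and (10) hold. The assumed algorithm decides the gap problem in time

$$2^{O(\ell^{1+\gamma'})}=2^{O(n^{(3+3\gamma')/(3+\gamma)})}.$$

The power of $n$ is less than $1$, contradicting ETH.

**(b)** Write the error as $(\log k)/r(k)$ with $r(k)\to\infty$. Fix a small rational $\beta>0$ and take $\ell=\lceil\beta N\rceil$. Then (9) and (10) hold for all large $N$. A polynomial-time algorithm decides the gap problem in time $2^{O(\beta n)}$, with an implied constant independent of $\beta$. For small enough $\beta$ this contradicts Gap-ETH.

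**(c)** Let $\ell$ be the least positive integer with $\ell\,r(4^\ell)^{1/3}\ge CN$. Then (10) holds, and $\ell\to\infty$ as $N\to\infty$. Minimality and $r(4k)\le2r(k)$ give

$$\ell\,r(4^\ell)^{1/3}\le3CN.$$

Since $r$ is nondecreasing and unbounded, $\ell=o(N)$. Since $r(k)\le k^{1/20}$, we have $\ell\,2^{\ell/30}\ge CN$, which forces $\ell\ge16\log_2N$ for large $N$. So (9) holds.

The total running time is

$$k^{c\,r(k)^{1/3}}\,2^{O(\ell)}\le2^{6cCN+o(N)}\le2^{72cCn+o(n)}.$$

Any $c<c_0/(72C)$ contradicts Gap-ETH, and this choice does not depend on $r$. ∎

## D Calculations for Section 5

**Decoupled approximations.** A point of $B$ has at most one coordinate larger than $1/\sqrt2$. Hence $1\le e^F\le1+k\,e^{-a(1-1/\sqrt2)}$, and the right side tends to $1$.

**Proof of Proposition 5.1.** Let $d=k/2$, $b=0$ and $a=\frac12\log k$. Let the $w_i$ be the vectors $\pm ae_j$ for $j\in[d]$.

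For $|t|\le1$, the power series gives $\cosh(at)-1\le t^2(\cosh a-1)$. So on $B$,

$$Z(u)=\sum_j2\cosh(au_j)\le k+e^a=k+\sqrt k.$$

Hence $F\le\log k+k^{-1/2}\le\log k+1/m$.

The fraction of tuples that use $m$ distinct coordinates is at least $1-m(m-1)/(2d)\ge1/2$. Each such tuple has $\Phi(I)=a\sqrt m$. Therefore $F_m\ge\log k+a/\sqrt m-(\log2)/m$, and subtracting the two bounds gives the claim. ∎

**Proof of Proposition 5.2.** Take a graph on $k$ vertices with independence number $\alpha^*$, and use one coordinate $u_f$ for each edge $f$. For $f=\{i,j\}$ with $i<j$, put $\chi_{if}=1$ and $\chi_{jf}=-1$. Define

$$z_i(u)=k\sum_{f\ni i}(\chi_{if}u_f-1).$$

The convex function $Z$ attains its maximum over the box at a corner. At a corner, the vertices with $z_i=0$ form an independent set, and all other vertices have $z_i\le-2k$. Conversely, for every independent set there is a corner at which $z_i=0$ on that set. Hence

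$$\alpha^*\le e^F\le\alpha^*+ke^{-2k}\le2\alpha^*.$$

Approximating $\alpha^*$ within $k^{1-\gamma'}$ is NP-hard for every fixed $\gamma'\in(0,1)$ (Zuckerman, 2007). Taking $\gamma'=\gamma/2$ proves the claim. ∎
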